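# Generic uniqueness and its failure in low-rank and sparse regularized matrix minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank and sparse regularized matrix minimization splits an $m\times q$ coefficient matrix, $m\ge q$, into two parts. They are penalized by the nuclear norm and by $\theta$ times the $\ell_1$ norm. We ask whether the split is unique for almost all data. With fixed tuning parameters and no incoherence assumption, we prove that it is whenever $\theta^{-2}<\max\{(m-2)/8,\ m/2-q\}$. This holds for every design of full column rank and for almost every design of any size. Conversely, let $m$ and $q$ be powers of two and let the design have full column rank. For every $\theta\in[\sqrt{2/(mq)},\,1/\sqrt m]$, we construct an open set of responses on which the solution set has dimension of order $(mq\theta^2)^2$, the largest order possible. If moreover $q$ and $m/q$ tend to infinity, the transition occurs at $\theta=(\sqrt2+o(1))/\sqrt m$. At the customary weight $1/\sqrt m$, uniqueness can fail with probability tending to one even when the true matrix has rank one.

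**MSC:** 90C25, 62J07, 15B10

**Keywords:** Low-rank and sparse decomposition; Matrix minimization; Generic uniqueness; Random orthogonal matrices

## 1. Introduction

Regression with matrix covariates is common in neuroimaging and video analysis. Zhou and Li [1] treated it with a nuclear norm penalty. Qu, Xiu, Zhang and Fan [2] proposed the low-rank and sparse decomposition regularized matrix minimization (LSDMM) model, which writes the coefficient matrix as $B=E+F$ and uses the penalty $\lambda_1\|E\|_*+\lambda_2\|F\|_1$. They bounded the error of the estimated sum [2, Theorem 4.4]. They then identified the limit of their algorithm with the minimizer and asserted the same bound for the two parts [2, Theorem 4.6].

The last step needs some restriction, because a matrix with one nonzero entry is both low-rank and sparse. One may still hope that ties between decompositions are accidents which continuous noise removes, so that the estimated parts are at least well defined. We study how far this is true. The answer depends on the weight $\theta=\lambda_2/\lambda_1$.

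Earlier uniqueness results are of two kinds. The first kind assumes structure. Chandrasekaran et al. [3], Candès et al. [4] and Hsu et al. [5] proved that principal component pursuit (PCP) has a unique solution when its input is exactly an incoherent low-rank matrix plus a suitably sparse one. The weight in [4] is $1/\sqrt m$, where $m$ is the larger dimension. Tanner and Vary [6] treated compressed measurements. For noisy data, Agarwal et al. [7] obtained error bounds under a spikiness constraint, with a weight of order at least $\sqrt{\log(mq)/m}$.

The second kind assumes generic data. Tibshirani [8] showed that the Lasso solution is almost surely unique for continuous designs, and Ali and Tibshirani [9] and Schneider and Tardivel [10] considered other polyhedral penalties. Alizadeh et al. [11] proved uniqueness for generic semidefinite programs. These results do not cover LSDMM, where $E$ and $F$ share one design and all entries of $F$ carry the same weight. We know of no earlier result that decides generic uniqueness for LSDMM or PCP.

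This paper makes four contributions.

1. Uniqueness is shown to fail on open sets of data. When $m$ and $q$ are powers of two, this happens for every $\theta\in[\sqrt{2/(mq)},1/\sqrt m]$, and the dimension of the solution set is within a factor 6 of the largest possible. Below this interval, only finitely many weights admit any tie.
2. Uniqueness for almost all data is proved for matrices of every size when $\theta^{-2}<\max\{(m-2)/8,\ m/2-q\}$. The proof shows that any sufficiently thin set of entries of a random orthogonal matrix has a bounded joint density.
3. The transition is located at $(\sqrt2+o(1))/\sqrt m$ when $q$ and $m/q$ tend to infinity through powers of two. In particular, the weights of [4] and [7] lie on opposite sides of it.
4. For $\theta=1/\sqrt m$ with $m$ a power of two, a rank-one true matrix is given for which two minimizers stay a fixed distance apart as the sample size grows. Thus the two parts cannot be consistent for all minimizers, whichever decomposition is declared to be the true one.

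Several tools are borrowed. Section 3 uses a classical orthogonal design [12] and a dimension count of the type used by Pataki [13]. The oscillatory integral bound in Section 4 is of the kind proved by Duistermaat et al. [14], and Cayley charts were applied to linear functions on the orthogonal group by Dynnikov and Veselov [15]. Weighing Fourier decay against the size of a degenerate set is familiar from the circle method [16]. Deducing generic properties from the dimension of a subdifferential graph follows Drusvyatskiy and Lewis [17].

Section 2 collects preliminaries. Section 3 gives the constructions, and Section 4 proves the uniqueness theorem and the statistical consequence. Section 5 gives numerical examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Throughout, $m\ge q$. The nuclear, spectral and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For an index set $\Omega$, let $\mathbb R^\Omega$ be the space of matrices supported on $\Omega$, and let $V_\Omega$ be the projection of $V$ onto it. The symmetric $R\times R$ matrices are denoted by $\mathbb S^R$ and the orthogonal group by $\mathrm O(N)$. The Hadamard matrices of Sylvester are

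$$H_1=1,\qquad H_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H_{2k}=H_2\otimes H_k .$$

"Almost every" refers to Lebesgue measure.

### 2.2. Subgradients and dimension

For $\|V\|_\infty\le\theta$, let $\Omega(V)=\{(i,j):|V_{ij}|=\theta\}$. The following facts are standard; see [18].

**Proposition 2.1.**

(i) *$V\in\theta\,\partial\|F\|_1$ if and only if $\|V\|_\infty\le\theta$, $F\in\mathbb R^{\Omega(V)}$, and $F_{ij}V_{ij}\ge0$ for all $i,j$.*

(ii) *$V\in\partial\|E\|_*$ if and only if $\|V\|_2\le1$ and $\langle V,E\rangle=\|E\|_*$.*

(iii) *Let $\|V\|_2\le1$ and $VW=U$, where $U$ and $W$ each have $R$ orthonormal columns. Then $V\in\partial\|E\|_*$ for every $E=UPW^T$ with $P\succeq0$. If $V$ has exactly $R$ singular values equal to 1, there are no other such $E$.*

We also use the dimension theory of semialgebraic sets [19, Chapters 4 and 7].

**Proposition 2.2.** *A semialgebraic set of dimension $k$ contains a $k$-dimensional $C^1$ manifold, and it is null in $\mathbb R^d$ if $k<d$. If $f:\mathcal A\to\mathbb R^d$ is semialgebraic, the set $\mathcal B_k$ of points whose fiber has dimension $k$ is semialgebraic, and $\dim f^{-1}(\mathcal B_k)=\dim\mathcal B_k+k$. In particular, if $\dim\mathcal A\le d$, then almost every fiber is finite.*

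## 3. Proposed constructions

### 3.1. Model analysis

The observations are

$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$

with $X_i\in\mathbb R^{m\times q}$ and $z_i\in\mathbb R^p$. We identify a pair $(B,\gamma)$ with a vector in $\mathbb R^{mq+p}$, and let $A$ be the design matrix with rows $(X_i,z_i)$. The LSDMM model of [2] is

$$\min_{E,F,\gamma}\ \tfrac12\|y-A(E+F,\gamma)\|^2+\lambda_1\|E\|_*+\lambda_2\|F\|_1+\lambda_3\|\gamma\|_1. \tag{3.1}$$

The parameters $\lambda_1,\lambda_2,\lambda_3>0$ do not depend on the data, and $\theta=\lambda_2/\lambda_1$. The solution set of PCP is

$$\mathcal S(B)=\operatorname*{argmin}_E\ \{\|E\|_*+\theta\|B-E\|_1\}. \tag{3.2}$$

It is nonempty, compact and convex. Let $d(\theta)$ be the largest $k$ such that $\dim\mathcal S(B)\ge k$ on some nonempty open set of matrices $B$. Define

$$\mathcal K=\{(V,E,F):\ V\in\partial\|E\|_*\cap\theta\,\partial\|F\|_1\}.$$

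Then $E\in\mathcal S(B)$ if and only if $(V,E,B-E)\in\mathcal K$ for some $V$. Likewise, $(E,F,\gamma)$ solves (3.1) if and only if there are $V$ and $\omega$ with

$$A^T\big(y-A(E+F,\gamma)\big)=(\lambda_1V,\lambda_3\omega),\qquad (V,E,F)\in\mathcal K,\qquad \omega\in\partial\|\gamma\|_1. \tag{3.3}$$

**Proposition 3.1.** *Let $A$ have full column rank. All minimizers of (3.1) share the same $\hat B=E+F$ and $\hat\gamma$, and they are the triples $(E,\hat B-E,\hat\gamma)$ with $E\in\mathcal S(\hat B)$. On a nonempty open set of responses $y$, they form a set of dimension at least $d(\theta)$.*

**Proof.** Minimizing first over the split leaves a strongly convex problem in $(B,\gamma)$. Its solution is unique and continuous in $y$. The map $y\mapsto\hat B$ is also onto: given $B$, choose $(V,E,F)\in\mathcal K$ with $E+F=B$, set $\gamma=\omega=0$, and solve (3.3) for $y$. Hence every nonempty open set has a nonempty open preimage. □

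The next result limits what any construction can achieve.

**Proposition 3.2.** *Let $R_0=\min\{q,\lfloor mq\theta^2\rfloor\}$. Then $\dim\mathcal S(B)\le R_0(R_0+1)/2$ for every $B$. If $mq\theta^2<2$, then $\mathcal S(B)$ is a single point for every $B$, unless $1/\theta$ is the spectral norm of a $\pm1$ matrix with at most $m$ rows and $q$ columns.*

**Proof.** Take $(V,E,B-E)\in\mathcal K$. The optimal value is $\langle V,B\rangle$. For any $E'$ we have $\|E'\|_*\ge\langle V,E'\rangle$ and $\theta\|B-E'\|_1\ge\langle V,B-E'\rangle$. Both are equalities when $E'$ is optimal, so the same $V$ serves all solutions. The number $R$ of unit singular values of $V$ is at most $q$ and at most $\|V\|_F^2\le mq\theta^2$. Proposition 2.1(iii) gives the first claim.

If $mq\theta^2<2$ and two solutions differ, then $R=1$. Their difference is a nonzero multiple of $uw^T$, where $Vw=u$ and $u,w$ are unit vectors. It is supported on $\Omega(V)$. Hence the submatrix of $V$ on $\operatorname{supp}u\times\operatorname{supp}w$ has entries $\pm\theta$ and norm 1. □

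### 3.2. Weights up to $1/\sqrt m$

We look for a matrix $V$ with $R$ unit singular values and at most $R$ entries of modulus less than $\theta$.

**Theorem 3.3.** *Let $R\ge2$ be a power of two that divides $m$ and $q$, and let $\bar m$ be the least power of two with $\bar m\ge m$. If*

$$\frac{R}{mq}\le\theta^2\le\frac1{\bar m},$$

*then $d(\theta)\ge R(R-1)/2$.*

**Proof.** We construct a family of blocks, then the matrix $V$, and then the open set.

*Step 1.* Write $R=2^\nu$, and set

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad S_j=H_2^{\otimes(j-1)}\otimes J\otimes I_2^{\otimes(\nu-j)},\qquad j=1,\dots,\nu.$$

The matrices $S_j$ are skew-symmetric and satisfy $S_jS_j^T=2^{j-1}I$. They anticommute because $JH_2=-H_2J$. Hence all $P,P'$ in the span of $I,S_1,\dots,S_\nu$ satisfy

$$PP'^T+P'P^T=\tfrac2R\langle P,P'\rangle I. \tag{3.4}$$

The supports of $I,S_1,\dots,S_\nu$ partition the entries, since $S_j$ occupies the pairs of binary strings whose last differing digit is the $j$th.

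For $t\in[-1,1]$ and $a=\sum_j a_j2^{j-1}\in\{0,\dots,R-1\}$ with $a_j\in\{0,1\}$, define

$$\Gamma_{a,t}=tI+\sum_{j=1}^\nu(1-2a_j)S_j,\qquad \Gamma=\Gamma_{0,1}.$$

The diagonal entries of $\Gamma_{a,t}$ equal $t$, and the others are $\pm1$. By (3.4), $\Gamma\Gamma^T=RI$ and

$$R^{-1}\Gamma_{a,t}\Gamma^T=\alpha I+\beta\mathcal J,\qquad \alpha=\frac{R-1-2a+t}{R},\qquad \alpha^2+\beta^2=\frac{R-1+t^2}{R},$$

where $\beta\ge0$ and $\mathcal J$ is a skew-symmetric orthogonal matrix depending on $(a,t)$. Put $\zeta_{a,t}=\alpha+\mathrm i\beta$. Then

$$\zeta_{0,1}=1,\qquad \zeta_{a,-1}=\zeta_{a+1,1},\qquad \zeta_{R-1,-1}=-1. \tag{3.5}$$

Define $\phi(x+\mathrm ix')=xI+x'\mathcal J$, and apply $\phi$ entrywise to complex matrices. This map preserves products and sends conjugate transposes to transposes. It therefore preserves singular values, repeating each $R$ times. Note that $\Gamma_{a,t}=\phi(\zeta_{a,t})\Gamma$.

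*Step 2.* Let $Q$ be an $(m/R)\times(q/R)$ matrix of signs with $Q_{ij}=1$. Let $Q_\zeta$ be $Q$ with this entry replaced by $\zeta$. Let $V_{a,t}$ be $\theta\,Q\otimes\Gamma$ with block $(i,j)$ replaced by $\theta\Gamma_{a,t}$. For $\zeta=\zeta_{a,t}$,

$$V_{a,t}=\theta\,\phi(Q_\zeta)(I\otimes\Gamma),\qquad \|V_{a,t}\|_2=\theta\sqrt R\,\|Q_\zeta\|_2 .$$

Let $t$ run from $1$ to $-1$, for $a=0,\dots,R-1$ in turn. By (3.5), the entry $\zeta$ moves continuously from $1$ to $-1$.

Start with the leading $(m/R)\times(q/R)$ submatrix of $H_{\bar m/R}$, and change its positive entries to $-1$ in this way, one at a time. The norm $\|V_{a,t}\|_2$ varies continuously. It starts at most at $\theta\sqrt{\bar m}\le1$ and ends at $\theta\sqrt{mq/R}\ge1$. Hence some $V=V_{a,t}$ has $\|V\|_2=1$ and satisfies one of the following:

(a) $|t|=1$;

(b) $|t|<1$ and $\|V_{a,1}\|_2<1$.

Choose complex unit vectors with $Q_\zeta w=\|Q_\zeta\|_2u$. The matrices

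$$U=\phi(u),\qquad W=R^{-1/2}(I\otimes\Gamma^T)\phi(w)$$

each have $R$ orthonormal columns, and $VW=U$.

*Step 3.* Let $\Omega=\Omega(V)$. We claim that the linear map

$$\Lambda:\mathbb S^R\times\mathbb R^\Omega\to\mathbb R^{m\times q},\qquad \Lambda(P,F)=UPW^T+F,$$

is onto. This is clear in case (a), where $\Omega$ contains every entry.

In case (b), $\Omega^c$ is the diagonal of block $(i,j)$. Since $\Gamma_{a,t}$ is not a multiple of $\Gamma$, we have $\beta>0$. Block $(i,j)$ of $UW^T$ is $R^{-1/2}\phi(u_i\bar w_j)\Gamma$, which therefore lies in the span of $\Gamma$ and $\Gamma_{a,t}$. Its diagonal entries thus have a common value $c$. Moreover,

$$\theta(t-1)Rc=\langle V-V_{a,1},UW^T\rangle\ge R-R\|V_{a,1}\|_2>0 .$$

So $c\neq0$, and $\phi(u_i)$ is a nonzero multiple of an orthogonal matrix. For any diagonal $D$, the matrix $P=\phi(u_i)^{-1}D\phi(u_i)$ is symmetric, and block $(i,j)$ of $UPW^T$ has diagonal $cD$. This proves the claim.

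Consider the open set of pairs $(P,F)$ with $P\succ0$ and with $F$ nonzero and of the same sign as $V$ at every entry of $\Omega$. Its image under $\Lambda$ is open. By Proposition 2.1, each such pair satisfies $UPW^T\in\mathcal S(\Lambda(P,F))$. The pairs with a given image form a set of dimension

$$\dim\ker\Lambda=\frac{R(R+1)}2-|\Omega^c|\ge\frac{R(R-1)}2,$$

and distinct pairs in this set give distinct solutions. □

**Corollary 3.4.** *Let $m$ and $q$ be powers of two, and let $\sqrt{2/(mq)}\le\theta\le1/\sqrt m$. Then*

$$d(\theta)\ge\frac{(mq\theta^2)^2}{16}\qquad\text{and}\qquad \max_B\dim\mathcal S(B)\le6\,d(\theta).$$

**Proof.** Let $R$ be the largest power of two not exceeding $mq\theta^2$. Then $2\le R\le q$ and $mq\theta^2<2R$. Theorem 3.3 gives $d(\theta)\ge R(R-1)/2\ge R^2/4$. Proposition 3.2 gives $\dim\mathcal S(B)\le R(2R-1)\le3R(R-1)$. □

### 3.3. Weights above $1/\sqrt m$

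In this range the matrix $V$ will move with $B$.

**Theorem 3.5.** *Let $m$ and $q$ be powers of two.*

(i) *If $m=q\ge2$ and $1<m\theta^2<2$, then $d(\theta)\ge q^2/8$.*

(ii) *Let $\ell\ge4$ be a power of two. If $m\ge2q$, $q\ge4\ell^2$ and $1<m\theta^2<2\ell/(\ell+2)$, then $d(\theta)\ge q^2/(16\ell^4)$.*

**Proof.** Both parts use the same criterion.

*Step 1.* Let $V_0$ have orthonormal columns and $\|V_0\|_\infty\le\theta$. Put $\Omega=\Omega(V_0)$ and $B_0=V_0+(V_0)_\Omega$. Suppose that $(B,V,P)$ is sufficiently close to $(B_0,V_0,I)$, that $P\in\mathbb S^q$, and that

$$V^TV=I,\qquad V_\Omega=(V_0)_\Omega,\qquad (VP)_{\Omega^c}=B_{\Omega^c}. \tag{3.6}$$

Then $P\succ0$ and $\|V\|_\infty\le\theta$. Also $B-VP$ is supported on $\Omega$ and has the signs of $V$ there. Hence $VP\in\mathcal S(B)$.

*Step 2: part (i).* Let $k=m/2$, $G=H_k/\sqrt k$, $c=\theta\sqrt k$ and $s=\sqrt{1-c^2}$. Then $0<s<c$. For $Q\in\mathrm O(k)$, the matrix

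$$V(Q)=\begin{pmatrix}cG&sGQ\\-sGQ^T&cG\end{pmatrix}$$

is orthogonal. Take $V_0=V(I)$, so that $\Omega$ consists of the two diagonal blocks.

For $B$ near $B_0$, put $C_1=G^TB_{12}$ and $C_2=G^TB_{21}$. Take the polar decomposition $(C_1-C_2^T)/s=LQ$, in which $L$ is symmetric and near $2I$, and $Q$ is near $I$. For any $P_{11}\in\mathbb S^k$ near $I$, define

$$P_{22}=Q^T(L-P_{11})Q,\qquad P_{12}=P_{21}^T=(C_1-sQP_{22})/c .$$

Then $P$ is near $I$. With $V=V(Q)$,

$$(VP)_{12}=GC_1=B_{12},\qquad (VP)_{21}=G(C_1^T-sQ^TL)=B_{21}.$$

Thus (3.6) holds. Since $P_{11}$ is free, $\dim\mathcal S(B)\ge k(k+1)/2\ge q^2/8$.

*Step 3: the matrix $V_0$ for part (ii).* Let $k=q/(4\ell^2)$ and $h=m/(2\ell^2)\ge4k$. Let $g_0,\dots,g_{\ell-1}$ be the rows of $H_\ell$. Set

$$n_0=0,\qquad n_1=\ell+2,\qquad n_2=\dots=n_{\ell-1}=\ell+1,$$

so that $\sum_j n_j=\ell^2$. By the assumption on $\theta$, there are $t_j\in(0,\theta)$ with

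$$n_j\theta^2+(2\ell-n_j)t_j^2=2\ell/m .$$

Let $S_0$ contain each row $\theta g_j$ exactly $n_j$ times, and let $T_0$ contain each row $t_jg_j$ exactly $2\ell-n_j$ times. Both matrices are $\ell^2\times\ell$. Their ranks are $\ell-1$ and $\ell$, respectively, and $S_0^TS_0+T_0^TT_0=I/h$.

Split $H_h=(G_1,G_2,G_3)$, where $G_1$ and $G_2$ have $k$ columns each. Put $S=S_0\otimes G_1$ and $T=T_0\otimes G_2$. Then

$$S^TT=0,\qquad S^TS+T^TT=I,\qquad \dim\ker S=k,\qquad \ker T=\{0\}. \tag{3.7}$$

Let $V'$ consist of $q-2\ell k$ of the $m-q$ columns of $m^{-1/2}H_{2\ell^2}\otimes G_3$. The matrix

$$V_0=\left(\begin{matrix}S&T\\T&S\end{matrix}\ \ \Big|\ \ V'\right)$$

has orthonormal columns and $\|V_0\|_\infty=\theta$. The set $\Omega$ consists of the two blocks $S$.

*Step 4: part (ii).* Partition $M\in\mathbb S^q$ according to the three column blocks of $V_0$. Let $\mathcal L$ consist of those $M$ whose only nonzero blocks are $M_{12}$ and $M_{21}$, and which satisfy $SM_{12}=SM_{21}=0$. Then $\dim\mathcal L=k^2$, and $I$ lies in the orthogonal complement $\mathcal L^\perp\subset\mathbb S^q$. For every $V$ with $V_\Omega=(V_0)_\Omega$, block multiplication gives

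$$(VM)_{\Omega^c}=0\quad\text{and}\quad\langle V^TV,M\rangle=0\qquad\text{for all }M\in\mathcal L. \tag{3.8}$$

Conversely, suppose that $M\in\mathbb S^q$ and $(V_0M)_{\Omega^c}=0$. Since $V_0$ is injective, the third block column of $M$ vanishes, and hence so does the third block row. The remaining equations are $SM_{12}+TM_{22}=0$ and $TM_{11}+SM_{21}=0$. By (3.7), $M\in\mathcal L$.

By (3.8), the map

$$(V,P)\mapsto\big((VP)_{\Omega^c},\ V^TV\big)$$

sends $(V_0+\mathbb R^{\Omega^c})\times\mathcal L^\perp$ into $\mathbb R^{\Omega^c}\times\mathcal L^\perp$. Suppose that its derivative at $(V_0,I)$ vanishes on $(Y,M)$. Then $Y=-(V_0M)_{\Omega^c}$ and $V_0^TY$ is skew-symmetric, so

$$\|Y\|_F^2=-\langle V_0^TY,M\rangle=0 .$$

It follows that $M\in\mathcal L\cap\mathcal L^\perp=\{0\}$.

The inverse function theorem now gives a solution $(V,P)$ of (3.6) near $(V_0,I)$ for every $B$ near $B_0$. By (3.8), $(V,P+M)$ is also a solution for all small $M\in\mathcal L$. Hence $\dim\mathcal S(B)\ge k^2$. □

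## 4. Theoretical analysis

### 4.1. Uniqueness analysis

The constructions above work because prescribed entries of $V$ make some of its spectral constraints redundant. We now show that thin sets of entries always cut the dimension by the full amount. Put

$$\Delta_0=\max\Big\{\frac{m-2}{8},\ \frac m2-q\Big\}.$$

Call a set $\Omega\subset\{1,\dots,m\}\times\{1,\dots,q\}$ *thin* if it has fewer than $\Delta_0$ elements in each row and in each column.

**Lemma 4.1.** *Let $\Omega$ be thin and nonempty, let $N\ge m$, and let $O$ be Haar distributed on $\mathrm O(N)$. Then $O_\Omega$ has a bounded density on $\mathbb R^\Omega$.*

**Proof.** It suffices to show that $\chi(D)=\mathbb E\,e^{\mathrm i\langle D,O\rangle}$ is integrable over $D\in\mathbb R^\Omega$. Constants $C$ below depend only on $N$.

Pad $D$ with zeros to size $N\times N$, and let $t_1\ge\dots\ge t_N$ be its singular values. Its *profile* is the sequence

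$$\rho_l=\#\{j:t_j\ge2^l\}\in\{0,\dots,q\},\qquad l=1,2,\dots.$$

Define

$$g(\rho)=\rho\Big(N-\frac{3\rho}4-\frac12\Big).$$

Let $h(\rho)$ be the largest number of elements of $\Omega$ that can be covered by $\rho$ of the $m$ rows together with $\rho$ of the $q$ columns.

*Step 1.* We prove that

$$|\chi(D)|\le C\,2^{-\frac12\sum_lg(\rho_l)}. \tag{4.1}$$

By invariance of Haar measure, we may replace $D$ by $\operatorname{Diag}(t)$. The map

$$\Psi(S)=I+2S^2+2S(I+S^2)^{1/2}$$

is a diffeomorphism from $\{S:S^T=-S,\ \|S\|_2<1\}$ onto $\{O\in\mathrm O(N):\det(I+O)\ne0\}$. Indeed, on each invariant plane it sends $\sin(\varphi/2)J$ to $\cos\varphi\,I+\sin\varphi\,J$, where $|\varphi|<\pi$. Its inverse is $O\mapsto(O^{1/2}-O^{-1/2})/2$, with the principal square root.

For any $O$, the average of $\det(I+\operatorname{Diag}(\delta)O)$ over $\delta\in\{\pm1\}^N$ is 1. The $2^N$ charts $O=\operatorname{Diag}(\delta)\Psi(S)$ therefore cover $\mathrm O(N)$. In each chart the phase is exactly quadratic:

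$$\langle\operatorname{Diag}(t),O\rangle=\sum_i\delta_it_i-2\sum_{i<j}(\delta_it_i+\delta_jt_j)S_{ij}^2 .$$

For a smooth compactly supported $\psi$ and all real $a_\mu$,

$$\Big|\int e^{\mathrm i\sum_\mu a_\mu s_\mu^2}\psi(s)\,ds\Big|\le C_\psi\prod_\mu(1+|a_\mu|)^{-1/2}.$$

This follows from Parseval's identity in the variables with $|a_\mu|\ge1$, since the Fourier transform of $e^{\mathrm ias^2}$ has constant modulus $(\pi/|a|)^{1/2}$. A fixed partition of unity now gives

$$|\chi(D)|\le C\sum_\delta\prod_{i<j}\big(1+|\delta_it_i+\delta_jt_j|\big)^{-1/2}. \tag{4.2}$$

Fix $\delta$. For all but at most $N$ values of $l$, no $t_j$ lies in $[2^{l-1},2^l)$. For such $l$, the inequality $|\delta_it_i+\delta_jt_j|\ge2^{l-1}$ holds for two groups of pairs:

- the $\rho_l(N-\rho_l)$ pairs with $i\le\rho_l<j$;
- the pairs $i<j\le\rho_l$ with $\delta_i=\delta_j$, of which there are at least $\rho_l^2/4-\rho_l/2$.

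These are at least $g(\rho_l)$ pairs in total. For $x\ge0$ we have $\log_2(1+x)\ge\#\{l\ge1:x\ge2^{l-1}\}-1$. Summing over pairs and using (4.2) proves (4.1).

*Step 2.* We prove that the matrices $D\in\mathbb R^\Omega$ with a given profile occupy volume at most

$$C\,2^{\sum_lh(\rho_l)}. \tag{4.3}$$

Let $k_j=\#\{l:\rho_l\ge j\}$, so that $t_j<2^{k_j+1}$. Apply Gaussian elimination with complete pivoting to the $m\times q$ matrix $D$. There are finitely many pivot orders, so we may fix one and relabel rows and columns accordingly. Then $D^{(1)}=D$ and

$$D^{(j+1)}_{ab}=D^{(j)}_{ab}-D^{(j)}_{aj}D^{(j)}_{jb}/\pi_j,\qquad \pi_j=D^{(j)}_{jj},\qquad |\pi_j|=\max_{a,b\ge j}|D^{(j)}_{ab}| .$$

The quotient is read as zero if $\pi_j=0$.

We have $|\pi_{j+1}|\le2|\pi_j|$. The leading $j\times j$ block of $D$ equals $L\operatorname{Diag}(\pi_1,\dots,\pi_j)L'^T$, where $L$ and $L'$ are unit lower triangular with entries in $[-1,1]$. Its least singular value is thus at least $|\pi_j|/C$, and it is at most $t_j$. Hence $|\pi_j|\le Ct_j$.

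If $\min(a,b)=j$, then $D_{ab}-D^{(j)}_{ab}$ depends only on entries in the first $j-1$ rows or the first $j-1$ columns. Given those entries, $D_{ab}$ is confined to an interval of length $C2^{k_j}$. By Fubini's theorem, the volume is at most $C\prod_{(a,b)\in\Omega}2^{k_{\min(a,b)}}$. This proves (4.3), because

$$\sum_{(a,b)\in\Omega}k_{\min(a,b)}=\sum_l\#\{(a,b)\in\Omega:\min(a,b)\le\rho_l\}\le\sum_lh(\rho_l).$$

*Step 3.* We check that $2h(\rho)<g(\rho)$ for $1\le\rho\le q$. Let $\Delta<\Delta_0$ be the largest number of elements of $\Omega$ in a row or column.

Suppose first that $\Delta<(m-2)/8$. We use $h(\rho)\le\min(2\rho,N)\Delta$. If $\rho\le N/2$, then

$$g(\rho)\ge\rho(5N/8-1/2)>4\rho\Delta .$$

If $N/2\le\rho\le N$, concavity gives

$$g(\rho)\ge\min\{g(N/2),g(N)\}=N(N-2)/4>2N\Delta .$$

Otherwise $\Delta<m/2-q$. The chosen columns cover at most $\rho\Delta$ elements, and the chosen rows at most $\rho(q-\rho)$ more. Therefore

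$$2h(\rho)\le2\rho(\Delta+q-\rho)<\rho(N-2\rho)<g(\rho).$$

So there is $\eta>0$ with $g(\rho)/2-h(\rho)\ge\eta$ for $1\le\rho\le q$. By (4.1) and (4.3), a profile with $K$ nonzero terms contributes at most $C2^{-\eta K}$ to $\int|\chi|$. There are at most $(K+1)^q$ such profiles, so the integral is finite. □

**Lemma 4.2.** *Let $\Omega$ be thin, $Y\in\mathbb R^\Omega$ and $0\le R\le q$. Let $\mathcal V$ be the set of $V\in\mathbb R^{m\times q}$ with $V_\Omega=Y$, $\|V\|_2\le1$, and exactly $R$ singular values equal to 1. Then*

$$\dim\mathcal V\le mq-\frac{R(R+1)}2-|\Omega| .$$

**Proof.** Put $N=m+q-R\ge m$. Let $\mathcal F=\{O\in\mathrm O(N):O_\Omega=Y\}$ have dimension $k$. For small $\epsilon$, the set $\mathcal F$ contains at least $c\epsilon^{-k}$ points that are $2\epsilon$ apart, by Proposition 2.2. Its $\epsilon$-neighborhood in $\mathrm O(N)$ thus has Haar measure at least $c'\epsilon^{\binom N2-k}$. On that neighborhood $\|O_\Omega-Y\|_F\le\epsilon$, so Lemma 4.1 bounds the measure by $C\epsilon^{|\Omega|}$. Hence

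$$k\le\binom N2-|\Omega| .$$

This is also true if $\Omega$ is empty.

Now let $V\in\mathcal V$. The matrix $I-V^TV$ is positive semidefinite of rank $q-R$. We can therefore append $q-R$ rows to $V$ to make its columns orthonormal, and the choices form a copy of $\mathrm O(q-R)$. We can then append $m-R$ columns to obtain an element of $\mathcal F$, and the choices form a copy of $\mathrm O(m-R)$. By Proposition 2.2,

$$\dim\mathcal V\le\binom N2-|\Omega|-\binom{q-R}2-\binom{m-R}2=mq-\frac{R(R+1)}2-|\Omega| .\qquad\square$$

**Theorem 4.3.** *Suppose that $\theta^{-2}<\max\{(m-2)/8,\ m/2-q\}$.*

(i) *Problem (3.2) has a unique solution for almost every $B$.*

(ii) *If $A$ has full column rank, then (3.1) has a unique solution for almost every $y$.*

(iii) *For every $n\ge1$, problem (3.1) has a unique solution for almost every $(A,y)$.*

**Proof.** Let $(V,E,F)\in\mathcal K$. Each row and column of $V$ has Euclidean norm at most 1, so it contains at most $\theta^{-2}$ elements of $\Omega(V)$. Thus $\Omega(V)$ is thin.

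Partition $\mathcal K$ into finitely many semialgebraic pieces according to $\Omega(V)$, the signs of $V$ on it, and the number $R$ of unit singular values. Given $V$, the pair $(E,F)$ ranges over a set of dimension $R(R+1)/2+|\Omega(V)|$, by Proposition 2.1. Lemma 4.2 therefore gives

$$\dim\mathcal K\le mq .$$

The graph $\mathcal G=\{(\gamma,\omega):\omega\in\partial\|\gamma\|_1\}$ has dimension $p$. All solution sets are nonempty and convex, so it suffices to show that they are finite.

For (i), apply Proposition 2.2 to the map $(V,E,F)\mapsto E+F$ on $\mathcal K$.

For (ii), apply it to the map

$$\mathcal K\times\mathcal G\to\mathbb R^{mq+p},\qquad (V,E,F,\gamma,\omega)\mapsto A^TA(E+F,\gamma)+(\lambda_1V,\lambda_3\omega).$$

By (3.3), the minimizers come from the fiber over $A^Ty$. Since $A^T$ is onto, the preimage of a null set under $A^T$ is null.

For (iii), let $b$ be the residual in (3.3). If $b=0$, then $V$ and $\omega$ vanish. So do $E$, $F$ and $\gamma$, and hence $y=0$. We may therefore assume $b\ne0$. Given $b$ and a point of $\mathcal K\times\mathcal G$, the equation $A^Tb=(\lambda_1V,\lambda_3\omega)$ leaves $(n-1)(mq+p)$ dimensions for $A$. All these tuples form a semialgebraic set of dimension at most $n+n(mq+p)$, which is the dimension of the space of pairs $(A,y)$. Apply Proposition 2.2 to the map that sends a tuple to $(A,\ b+A(E+F,\gamma))$. □

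Together with Section 3, this locates the transition for tall matrices.

**Corollary 4.4.** *Let $\theta=c/\sqrt m$ with $c>0$ fixed, and let $q$ and $m/q$ tend to infinity through powers of two. If $c<\sqrt2$, then eventually $d(\theta)\ge c'q^2$, where $c'>0$ depends only on $c$. If $c>\sqrt2$, then eventually all conclusions of Theorem 4.3 hold.*

**Proof.** For $c\le1$, use Corollary 3.4. For $1<c<\sqrt2$, use Theorem 3.5(ii) with a fixed $\ell$ such that $2\ell/(\ell+2)>c^2$. For $c>\sqrt2$, eventually $m/c^2<m/2-q$. □

**Remark 4.5.** Lemma 4.2 also applies to matrix completion. If the set $\Omega$ of missing entries is thin, then the completion of least nuclear norm is unique for almost all values of the observed entries. Indeed, a completion $E$ is optimal exactly when some $V\in\partial\|E\|_*$ vanishes on $\Omega$. These pairs $(V,E)$ form a set of dimension at most $mq-|\Omega|$, so Proposition 2.2 applies to $(V,E)\mapsto E_{\Omega^c}$.

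### 4.2. Parameter estimation

It remains to ask whether ties can occur when the true matrix has the structure that the model assumes. We use the following conditions as $n\to\infty$.

**Condition 1.** There is a constant $\kappa>0$ with $A^TA\succeq n\kappa I$.

**Condition 2.** The errors are independent, with mean zero and variance at most $\sigma^2$.

**Condition 3.** The numbers $m,q,p,\theta$ are fixed, and $(\lambda_1+\lambda_3)/n\to0$.

Condition 1 follows from Conditions 1 and 2 and inequality (4.5) of [2], with $\kappa=\frac12\min\{\underline C_X,\underline C_Z\}$ in the notation used there.

**Theorem 4.6.** *Let $m$ be a power of two, $q\le m$ and $\theta=1/\sqrt m$. There is a rank-one matrix $B^*$ with the following property. Under Conditions 1–3, with probability tending to one, the minimizers of (3.1) form a set of dimension $q(q+1)/2$, and two of them satisfy*

$$\|\hat E-\hat E'\|_F=\|\hat F-\hat F'\|_F\ge\tfrac15\|B^*\|_F .$$

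**Proof.** We first decompose $B^*$ and then pass to $\hat B$.

*Step 1.* Let $V_0$ consist of $q$ columns of $H_m/\sqrt m$. Define $\xi,\eta\in\mathbb R^q$ by $\xi_i=5^{-i}$ and $\eta_j=5^{-3j}$, and put $B^*=V_0\xi\eta^T$. Define $P\in\mathbb S^q$ by

$$P_{jj}=\tfrac12\xi_j\eta_j,\qquad P_{ij}=P_{ji}=\xi_i\eta_j\quad(i<j).$$

The matrix with entries $5^{2i+2j}P_{ij}$ has diagonal entries $1/2$ and off-diagonal entries $5^{-|i-j|}$. It is strictly diagonally dominant, so $P\succ0$.

The matrix $T=\xi\eta^T-P$ is lower triangular, with $0<T_{ij}<5^{-i-3j}$ for $i>j$. Hence

$$T_{jj}=\tfrac12\,5^{-4j},\qquad \sum_{i\ne j}|T_{ij}|<\tfrac14\,5^{-4j}.$$

All entries of $V_0$ are $\pm\theta$. So every entry of $B^*-V_0P=V_0T$ is nonzero and has the sign of the corresponding entry of $V_0$. The same is true when $P$ is replaced by $P'=P+\frac145^{-4}e_1e_1^T$.

These strict inequalities survive small perturbations. By Proposition 2.1, for all $B$ near $B^*$, the set $\mathcal S(B)$ contains $V_0P'$ and all $V_0\tilde P$ with $\tilde P\in\mathbb S^q$ near $P$. By Proposition 3.2, its dimension is exactly $q(q+1)/2$. Also $\|V_0(P'-P)\|_F=\frac145^{-4}$, while $\|B^*\|_F<1.03\cdot5^{-4}$.

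*Step 2.* By (3.3),

$$(\hat B,\hat\gamma)-(B^*,\gamma^*)=(A^TA)^{-1}A^T\varepsilon-(A^TA)^{-1}(\lambda_1V,\lambda_3\omega).$$

The first term has mean squared norm at most $\sigma^2(mq+p)/(n\kappa)$. The second has norm at most $(\lambda_1\sqrt q+\lambda_3\sqrt p)/(n\kappa)$. So $\hat B\to B^*$ in probability, and Proposition 3.1 completes the proof. □

With Gaussian errors and an orthogonal design, this example meets all the statistical assumptions of [2] for large $n$. The sum is estimated consistently. Yet no pair $(E^*,F^*)$ is approached by all minimizers, so the conclusion of [2, Theorem 4.6] cannot follow from optimality of the computed point alone.

## 5. Numerical examples

The smallest case of Theorem 3.5(i) can be checked by hand. Take $\theta=4/5$ and

$$B=\begin{pmatrix}8&3\\-3&8\end{pmatrix},\qquad V=\frac15\begin{pmatrix}4&3\\-3&4\end{pmatrix},\qquad E_s=\begin{pmatrix}4+s&3\\-3&4-s\end{pmatrix}.$$

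For $|s|\le4$ we have $\|E_s\|_*=10$ and $\|B-E_s\|_1=8$. The objective equals $82/5=\langle V,B\rangle$, so every $E_s$ is optimal. This $B$ is five times the matrix $B_0$ in the proof, so no small perturbation of $B$ restores uniqueness.

Table 1 evaluates Corollary 3.4, Theorem 3.5 and Theorem 4.3. The first two sizes are those of the images and the electroencephalography data discussed in [2]. The third corresponds to 1024 video frames of $256\times256$ pixels.

**Table 1.** Proved ranges of $m\theta^2$.

| $m\times q$ | Not unique on an open set | Unique almost everywhere |
|---|---|---|
| $256\times256$ | $[1/128,\ 2)$ | $>1024/127\approx8.06$ |
| $256\times64$ | $[1/32,\ 4/3)$ | $>4$ |
| $65536\times1024$ | $[1/512,\ 16/9)$ | $>64/31\approx2.06$ |

## 6. Conclusion

Whether noise makes the LSDMM decomposition unique depends on the ratio of the two matrix penalties. It does when $\theta^{-2}<\max\{(m-2)/8,\ m/2-q\}$, for designs that are generic or of full column rank. For sizes that are powers of two and designs of full column rank, it does not on a whole interval of weights containing $1/\sqrt m$. There the solution set can have the largest possible order of dimension on an open set of data.

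Three questions remain. First, for square matrices of these sizes the results leave a gap between $m\theta^2=2$ and $m\theta^2=8+o(1)$. Second, the constructions use divisibility by powers of two, and odd sizes are not covered. Third, our open sets surround special matrices. We do not know how likely ties are at $\theta=1/\sqrt m$ when a random incoherent low-rank plus sparse matrix is observed in dense noise.

## Abbreviations

LSDMM: Low-rank and sparse decomposition regularized matrix minimization

PCP: Principal component pursuit
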